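# Two Kinds of Analogy: A Representation Theorem for Analogical Reasoning in Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Schockaert, Ibáñez-García and Gutiérrez-Basulto identified desiderata for analogies between description logic concepts, and met them with a semantics based on bijections between domains of features. We determine the alternatives. Under the desiderata and two existence postulates, which their semantics also satisfies, every analogy relation on consistent feature sets decomposes into blocks of just two kinds: structure mappings in their sense, and parallelograms in an abelian group. A third existence postulate turns this into an exact representation theorem. For the resulting semantics, with intra-domain roles that are monotone on all feature sets and preserve analogies, entailment in the full language is ExpTime-complete. We also identify a fragment in which subsumption over vector interpretations takes polynomial time. It has only natural names and intra-domain roles, excludes in-between concepts, and requires declared aspects and non-empty analogy terms. If only structure mappings are admitted, the same fragment is coNP-hard.

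## 1 Introduction

Ontologies tend to describe some subjects in detail and others barely at all, and analogies offer a way of carrying knowledge from the former to the latter. Cognitive science has two long-standing accounts of what an analogy is. In structure mapping, it is a correspondence between two domains [Gentner, 1983]. In the parallelogram model, it is an equality between two differences [Rumelhart and Abrahamson, 1973], which is also how analogies appear in word embeddings [Mikolov et al., 2013]. The description logic $\mathcal{EL}^{ana}_\bot$ of Schockaert et al. [2021] follows the first account.

**Example 1 (Mapping).** Suppose that *Surgeon* is to *Mechanic* what *Scalpel* is to *Wrench*. From $\textit{Surgeon}\sqsubseteq\exists\textit{uses}.\textit{Scalpel}$ we may then infer $\textit{Mechanic}\sqsubseteq\exists\textit{uses}.\textit{Wrench}$.

Their semantics is justified by the inference patterns that it supports. Yet there are reasonable analogies that it cannot accommodate.

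**Example 2 (Offset).** Suppose that *FirstYear* is to *SecondYear* what *SecondYear* is to *ThirdYear*, and that the same step leads from *Level1* to *Level2* and from *Level2* to *Level3*. From $\textit{FirstYear}\sqsubseteq\exists\textit{takes}.\textit{Level1}$ we would like to infer $\textit{ThirdYear}\sqsubseteq\exists\textit{takes}.\textit{Level3}$. In $\mathcal{EL}^{ana}_\bot$, however, the first analogy makes the three years equivalent.

Schockaert et al. ask whether all parts of their semantics are necessary, and examine the effect of removing one condition. We address the general question: *which* relations between concepts support the desired inferences? Our results are as follows.

- Under the desiderata and two existence postulates, structure mappings and parallelograms are the only possible components of an analogy relation (Theorem 1). No domains, bijections or groups are assumed in advance.
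- With a third existence postulate we obtain an exact representation (Theorem 2). One further axiom characterises the original analogy relations whose consistent sets are closed under translation (Corollary 2). No finite list of universal inference patterns is complete for either semantics (Proposition 1).
- When intra-domain roles are monotone on all feature sets and preserve analogies, entailment in the full language is ExpTime-complete (Theorem 3).
- Parallelograms can make reasoning easier. In the fragment of Section 5.2, subsumption over vector interpretations is tractable, whereas with structure mappings alone it is coNP-hard (Theorem 4).

Postulates for analogical proportions have mostly been studied for items that carry no subsumption order. Boolean and arithmetic proportions are known to satisfy the transitivity laws used below [Prade and Richard, 2026], and Antić [2022] develops the general algebra of such relations. It is classical that a parallelogram relation in which every equation is uniquely solvable comes from an abelian group [Ostermann and Schmidt, 1963; Duda, 1982], and our construction of a group follows this tradition. In our setting equations need not be solvable, which leaves room for the second kind of block. The use of solvability axioms is borrowed from measurement theory [Krantz et al., 1971].

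## 2 Background

**Syntax.** Some concept names are *natural* and some role names are *intra-domain*. We call the other roles *ordinary*. The concepts of $\mathcal{EL}^{ana}_\bot$ are given by
$$C,D:=\top\mid\bot\mid A\mid C\sqcap D\mid\exists s.C\mid N,\qquad N,N':=A'\mid N\sqcap N'\mid N\bowtie N'\mid\exists r.N,$$
where $A'$ is natural, $s$ is any role and $r$ is intra-domain. The in-between constructor $\bowtie$ is due to Ibáñez-García et al. [2020]. A TBox is a finite set of inclusions $C\sqsubseteq D$ and analogy assertions $N_1\rhd N_2::N_3\rhd N_4$.

**Semantics.** A *feature space* is a set $\mathcal F$ with a family $\mathcal C$ of finite subsets, called *consistent*. The family contains $\emptyset$ and all singletons and is closed under subsets. A classical interpretation $\mathcal I$ is enriched with a surjection $\pi:\Delta^{\mathcal I}\to\mathcal C$. We write
$$[X]=\{d\mid X\subseteq\pi(d)\},\qquad \varphi(C)=\bigcap\{\pi(d)\mid d\in C^{\mathcal I}\}.$$
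For an empty concept we put $\varphi(C)=\bot$, where $[\bot]=\emptyset$ and $\bot$ is neutral for intersection. Natural names satisfy $A^{\mathcal I}=[\varphi(A)]$, and $(N\bowtie N')^{\mathcal I}=[\varphi(N)\cap\varphi(N')]$. Non-empty natural concepts thus correspond to consistent sets. Conjunction is union, and more specific concepts have more features.

A *domain constrained interpretation* [Schockaert et al., 2021, Definition 1] partitions a finite $\mathcal F$ into domains. It has an equivalence relation on domains, and bijections between equivalent domains that are closed under composition. These bijections preserve the consistency of subsets of a domain. Features from distinct equivalent domains are never jointly consistent (their Condition 5). We disregard features that no individual has.

In such an interpretation, $X\rhd Y::Z\rhd W$ holds if one simultaneous application of bijections maps $X$ to $Y$ and $Z$ to $W$, moving only domains that meet both $X$ and $Z$. The value $\bot$ can only be paired with itself, and $(\bot,\bot)$ behaves like a pair $(X,X)$. We keep this convention throughout.

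## 3 Postulates for Analogical Concepts

Fix a feature space and an arbitrary four-place relation $X\rhd Y::Z\rhd W$ on $\mathcal C$. We write $f$ for $\{f\}$. We call $X$ and $Y$ *analogous*, written $X\approx Y$, if $X\rhd Y::X\rhd Y$.

### 3.1 Desiderata

The following properties are taken from Schockaert et al. [2021, Section 4.3].

- **(Id)** $X\rhd X::Y\rhd Y$.
- **(Sym)** If $X\rhd Y::Z\rhd W$, then $Z\rhd W::X\rhd Y$ and $Y\rhd X::W\rhd Z$.
- **(ST1)** If $X\rhd Y::Z\rhd W$ and $Z\rhd W::U\rhd V$, then $X\rhd Y::U\rhd V$.
- **(ST2)** If $X\rhd Y::Z\rhd W$ and $Y\rhd Y'::W\rhd W'$, then $X\rhd Y'::Z\rhd W'$.
- **(CT)** If $X\rhd Y::Z\rhd W$ and $X\rhd Y'::Z'\rhd W$, then $Y\rhd Y'::Z'\rhd Z$.
- **(Lift)** If $X_1\rhd X_2::X_3\rhd X_4$ and $Y_1\rhd Y_2::Y_3\rhd Y_4$, and all $Z_i=X_i\cup Y_i$ are consistent, then $Z_1\rhd Z_2::Z_3\rhd Z_4$.
- **(Tr)** If $X\rhd Y::Z\rhd W$ and $Z\subseteq X$, then $W\subseteq Y$.

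The last five express S-transitivity, C-transitivity, lifting to conjunctions and rule translation. Rule extrapolation will be derived. We do not require all sets to be analogous. By Lemma 1(iii) in the appendix, that would leave no features at all.

### 3.2 Existence of Counterparts

The remaining postulates say that counterparts exist among the feature sets. These counterparts need not have names in the ontology.

- **(Gen)** If $X\rhd Y::Z\rhd W$ and $X'\subseteq X$, then $X'\rhd Y'::Z'\rhd W'$ for some $Y'\subseteq Y$, $Z'\subseteq Z$ and $W'\subseteq W$.
- **(Sol)** For features with $f\rhd g::f'\rhd g'$, $f\neq g$ and $f\approx h$, there is a feature $h'$ with $f\rhd h::f'\rhd h'$.
- **(Spec)** If $X\approx Y$ and $X\subseteq X'\in\mathcal C$, then $X\rhd Y::X'\rhd Y'$ for some $Y'$.

(Gen) is a converse of lifting: an analogy can be restricted to any part of its first term. (Sol) says that a feature which can follow one change of $f$ can follow every change of $f$. (Spec) says that the specialisations of a concept have counterparts whenever the concept does. Every domain constrained interpretation satisfies the desiderata, (Gen) and (Sol), as we show in Corollary 2.

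## 4 Representing Analogy Relations

### 4.1 The Two Kinds of Blocks

**Definition 1.** A *block decomposition* partitions $\mathcal F$ into blocks $b$, each written as a product $A_b\times P_b$ of *attributes* and *positions*. Different blocks have different attributes, and no consistent set has two features with the same attribute. Each block is of one of two kinds.

1. In a *mapping block*, $P_b$ is any non-empty set, and the sets $A_b\times\{p\}$ are called *domains*. For $p\ne q$, the *change* from $(a,p)$ to $(a,q)$ is $(b,p,q)$.
2. In an *offset block*, $P_b$ is a non-trivial abelian group. For $p\ne q$, the change from $(a,p)$ to $(a,q)$ is $(b,q-p)$.

Let $\mathrm{at}(X)$ be the set of attributes of $X$. If $\mathrm{at}(X)=\mathrm{at}(Y)$, let $\mathrm{ch}(X,Y)$ be the set of changes from $X$ to $Y$ at the attributes where they differ. The *induced relation* holds of $X,Y,Z,W$ if
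$$\mathrm{at}(X)=\mathrm{at}(Y),\qquad\mathrm{at}(Z)=\mathrm{at}(W),\qquad\mathrm{ch}(X,Y)=\mathrm{ch}(Z,W).$$

Example 1 can be modelled by a mapping block with the positions "medicine" and "car repair". Example 2 can be modelled by an offset block over $\mathbb Z$. Our main result is that no further kind of block is possible.

**Theorem 1.** *Every relation that satisfies the desiderata, (Gen) and (Sol) is induced by a block decomposition.*

### 4.2 An Exact Representation

A set *touches* a block if it has a feature in it. A block is *proper* if it has at least two positions. A *translation* is a permutation of $\mathcal F$ that fixes attributes, permutes the positions of each mapping block, and adds a constant to the positions of each offset block.

**Definition 2.** A block decomposition is *regular* if:

- **(R1)** each consistent set meets at most one domain of each mapping block;
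- **(R2)** consistent sets with the same attributes are translates of each other;
- **(R3)** translates of consistent sets are consistent.

**Theorem 2.** *A relation satisfies the desiderata, (Gen), (Sol) and (Spec) if and only if it is induced by a regular block decomposition.*

Note that (R1) is Condition 5, the assumption whose necessity Schockaert et al. examined. Here it is a consequence of the ten postulates. So are rule extrapolation and a restricted exchange of means.

**Corollary 1.** *The ten postulates imply the following.*

1. *Suppose that $X_1\rhd X_2::X_3\rhd X_4$, $Y_1\rhd Y_2::Y_3\rhd Y_4$ and $Y_1\rhd Y_3::Y_2\rhd Y_4$. If $Y_i\subseteq X_i$ for $i\le3$, then $Y_4\subseteq X_4$.*
2. *If $X\rhd Y::Z\rhd W$ and $X\approx Z$, then $X\rhd Z::Y\rhd W$.*

The original semantics is distinguished by its ban on progressions such as the one in Example 2:

- **(NoProg)** If $X\rhd Y::Y\rhd Z$, then $X=Y$.

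**Corollary 2.** *The relation of every domain constrained interpretation satisfies the desiderata, (Gen), (Sol) and (NoProg). On a finite feature space, a relation satisfies these postulates and (Spec) if and only if it is the relation of a domain constrained interpretation with property (R3).*

### 4.3 Inference Patterns Alone Do Not Suffice

A *pattern* is a Boolean combination of inclusions and analogies between conjunctions of variables and $\bot$. It holds for a relation if it is true for all values of its variables in $\mathcal C\cup\{\bot\}$. Each desideratum is a pattern. One might hope to avoid existence postulates by adding more patterns, but finitely many are never enough.

**Proposition 1.** *For each $k$ there is a relation on a finite feature space such that:*

1. *it satisfies (Gen), (Spec), and every pattern with at most $k$ variables that holds for all finite regular decompositions into mapping blocks;*
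2. *it violates a pattern that holds for all regular decompositions and all domain constrained interpretations.*

In particular, (Sol) cannot be dropped from Theorem 2. Appendix B shows the same for (CT).

## 5 Reasoning

### 5.1 The Full Language

We now take the postulates as the semantics of analogy assertions.

**Definition 3.** An *analogical interpretation* is an enriched interpretation as in Section 2, together with a relation satisfying the ten postulates and a partial map $\kappa_r$ on $\mathcal C$ for each intra-domain role $r$. We require:

1. $(\exists r.C)^{\mathcal I}=[\kappa_r(\varphi(C))]$ for every concept $C$, this set being empty when $\kappa_r(\varphi(C))$ is undefined;
2. if $\kappa_r(X)$ is defined and $Y\subseteq X$, then $\kappa_r(Y)$ is defined and $\kappa_r(Y)\subseteq\kappa_r(X)$;
3. if $\kappa_r(X)$ is defined and $X\approx Y$, then $\kappa_r(Y)$ is defined and $X\rhd Y::\kappa_r(X)\rhd\kappa_r(Y)$. Every set analogous to $\kappa_r(X)$ arises in this way.

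Condition 1 comes from the original semantics. There it forces monotonicity only on the feature sets of concepts, whereas Condition 2 applies to all feature sets. Condition 3 replaces the original constraints on $\kappa_r$, which mention domains, by a lifting requirement. With these conditions and intra-domain roles, the inferences of Examples 1 and 2 are valid, and the years can remain distinct.

Schockaert et al. give a coNP lower bound for their logic and no decision procedure. The next theorem concerns Definition 3 and is not a claim about their definition of roles.

**Theorem 3.** *Over analogical interpretations, deciding whether an $\mathcal{EL}^{ana}_\bot$ TBox entails an inclusion or an analogy assertion is ExpTime-complete, and every non-entailment has a finite countermodel. The same holds if only mapping blocks are allowed.*

### 5.2 A Tractable Vector Semantics

It is often known which aspects, such as age or profession, a concept name concerns. A *typed problem* consists of:

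- a TBox and a query $C_0\sqsubseteq D_0$ without $\bowtie$, in which all names are natural and all roles are intra-domain;
- a list of such concepts that are assumed to be non-empty, which includes all terms of the analogy assertions;
- a finite set $\mathrm{asp}(A)$ of *aspects* for each name $A$ of the input.

**Definition 4.** A *vector interpretation* for a typed problem is an analogical interpretation in which:

1. each offset block has some $\mathbb R^m$ as its group;
2. within each block, all features of a consistent set $X$ and of its images $\kappa_r(X)$ have the same position;
3. each proper block is labelled with an aspect $\beta$, and a non-empty name $A$ of the input touches it iff $\beta\in\mathrm{asp}(A)$.

The positions are not part of the input. Entailment quantifies over all of them, and over any number of blocks for each aspect.

**Theorem 4.** *Typed problems are decidable in polynomial time over vector interpretations. If only mapping blocks are allowed, they are coNP-hard, even with one aspect and a TBox consisting of analogy assertions between names.*

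## 6 Conclusions

Given the stated existence postulates, the desiderata for analogical reasoning in ontologies admit two kinds of components, and these correspond to the two classical accounts of analogy. Allowing both preserves rule translation, rule extrapolation and lifting, and it accommodates progressions. With the roles of Definition 3 the resulting logic is decidable, and typed problems over vector interpretations reduce to saturation and linear algebra. We have only considered exact analogies. The linear systems behind Theorem 4 may be a useful starting point for analogies that are learned from data and hold only approximately.

## A Proofs

### Proof of Theorem 1

**Lemma 1.** *The desiderata imply the following.*

- *(i) The relation $\approx$ is an equivalence, and $::$ is an equivalence on the pairs of analogous sets. No other pairs occur in analogies.*
- *(ii) If $X\rhd Y::Z\rhd W$, then $W$ is determined by $X,Y,Z$. Moreover, $X=Y$ iff $Z=W$.*
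- *(iii) If $X\approx Y$ and $X\cup Y\in\mathcal C$, then $X=Y$.*

*Proof.* Part (i) is immediate from (Id), (Sym), (ST1) and (ST2).

For (ii), two solutions $W,W'$ give $Z\rhd W::Z\rhd W'$. Hence $W'\subseteq W$ by (Tr), and equality follows by symmetry. The second claim follows from (Id) and (Sym).

For (iii), lifting $X\rhd Y::X\rhd Y$ with $Y\rhd Y::X\rhd X$ gives $(X\cup Y)\rhd Y::X\rhd(X\cup Y)$. Then (Tr) yields $X\subseteq Y$, and the converse is symmetric. ∎

Call the $\approx$-classes of features *attributes*. By (iii), a consistent set has at most one feature from each attribute, and $\emptyset$ is analogous only to itself. If $X$ and $Y$ have the same attributes, let $\Gamma(X,Y)$ be the set of $::$-classes of the pairs $(f,g)$ with $f\in X$, $g\in Y$, $f\approx g$ and $f\ne g$.

**Lemma 2.** *Assume also (Gen). Then $X\rhd Y::Z\rhd W$ iff $\mathrm{at}(X)=\mathrm{at}(Y)$, $\mathrm{at}(Z)=\mathrm{at}(W)$ and $\Gamma(X,Y)=\Gamma(Z,W)$.*

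*Proof.* Let $X\approx Y$ and $f\in X$. By (Gen), $f\approx Y'$ for some $Y'\subseteq Y$, and $Y'$ is non-empty. For $g\in Y'$, a second application makes $g$ analogous to a non-empty subset of $\{f\}$, so $g\approx f$. Analogous sets therefore have the same attributes.

Now let $X\rhd Y::Z\rhd W$, and let $(f,g)$ contribute to $\Gamma(X,Y)$. By (Gen) and the previous paragraph, $f\rhd g::Z'\rhd W'$ for some $Z'\subseteq Z$ and $W'\subseteq W$. As $Z'\neq W'$, there are distinct analogous features $f'\in Z'$ and $g'\in W'$. Applying (Gen) again gives $f'\rhd g'::X''\rhd Y''$ with $X''\subseteq\{f\}$ and $Y''\subseteq\{g\}$. These two sets are distinct and analogous, so they equal $\{f\}$ and $\{g\}$. Hence $\Gamma(X,Y)\subseteq\Gamma(Z,W)$, and equality follows by symmetry.

Conversely, assume the three equalities. Match each differing pair of $(X,Y)$ with an equivalent pair of $(Z,W)$, and vice versa. Combine all these analogies with the instance of (Id) for $X\cap Y$ and $Z\cap W$, using (Lift). The intermediate unions are subsets of $X,Y,Z,W$ and so are consistent. The final result is $X\rhd Y::Z\rhd W$. ∎

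It remains to classify the relation on single features. Each one-element attribute becomes a mapping block with one position. We consider the other attributes.

Call $f$ and $f'$ *linked* if $f\rhd g::f'\rhd g'$ for some features $g\neq f$ and $g'$. In that case, (Sol) and Lemma 1(ii) give for each $h\approx f$ a unique feature $\theta_{ff'}(h)$ with
$$f\rhd h::f'\rhd\theta_{ff'}(h).$$
We call $\theta_{ff'}$ a *transport*. By (Sym) and (ST1), being linked is an equivalence, $\theta_{ff}$ is the identity, and $\theta_{f'f''}\theta_{ff'}=\theta_{ff''}$. Transports are thus bijections between attributes.

Let $\theta=\theta_{ff'}$ and $g,h\approx f$. Applying (ST2) to $g\rhd f::\theta g\rhd f'$ and $f\rhd h::f'\rhd\theta h$ gives
$$g\rhd h::\theta g\rhd\theta h.\tag{1}$$
So $g$ is linked to $\theta g$, and $\theta_{g,\theta g}=\theta$. Consequently, a transport is determined by any one of its values, and transports are closed under composition and inverses. For $f\ne g$ we also obtain
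$$f\rhd g::f'\rhd g'\iff\text{some transport maps }(f,g)\text{ to }(f',g').\tag{2}$$

Put two attributes in the same block if a transport connects them. Within a block, fix one attribute $P$ and a transport from $P$ to each attribute $a$. Give the name $(a,p)$ to the image of $p\in P$. The transports from $P$ to itself form a group $G$, in which only the identity has a fixed point. By (2), analogies between distinct features stay within one block, and for $p\ne q$,
$$(a,p)\rhd(a,q)::(a',p')\rhd(a',q')\iff(p',q')=(\theta p,\theta q)\text{ for some }\theta\in G.\tag{3}$$
If $G$ is trivial, this describes a mapping block.

Otherwise, take any $\theta\in G$ other than the identity, and any $p,q\in P$. We have $p\rhd q::p\rhd q$, and (1) gives $p\rhd\theta^{-1}q::\theta p\rhd q$. From these two analogies, (CT) yields
$$q\rhd\theta^{-1}q::\theta p\rhd p.$$
Since $\theta p\neq p$, (2) provides $\eta\in G$ with $\eta\theta p=q$ and $\eta p=\theta^{-1}q$.

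The first equation shows that $G$ is transitive. The two together give $\eta\theta p=\theta\eta p$, so $\eta$ commutes with $\theta$. Every $\eta'\in G$ occurs as $\eta$, namely for $q=\eta'\theta p$. Hence $G$ is abelian.

Choosing an origin identifies $P$ with $G$, and the right-hand side of (3) becomes $q-p=q'-p'$. This describes an offset block.

In both cases, the classes of pairs of distinct features are exactly the changes of Definition 1. Lemma 2 completes the proof. ∎

### Proof of Theorem 2

From now on we regard the positions of a mapping block as a basis of a free abelian group. A non-zero difference $q-p$ then determines $(p,q)$. In both kinds of block, a change can therefore be written $(b,q-p)$.

*From decompositions to postulates.* Assume (R1) and (R2). If $\mathrm{at}(X)=\mathrm{at}(Y)$, then all features of $X$ in a block $b$ are displaced by the same amount $v_b(X,Y)$. Set this amount to $0$ for untouched blocks, and let $v=(v_b)_b$. The induced relation says that $v(X,Y)=v(Z,W)$, and we have
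$$v(X,Z)=v(X,Y)+v(Y,Z).\tag{4}$$
This gives (Id), (Sym), (ST1) and (ST2). We check the other postulates.

- (CT): $v(Y,Y')=v(X,Y')-v(X,Y)=v(Z',W)-v(Z,W)=v(Z',Z)$.
- (Lift): $\mathrm{ch}(X_1\cup Y_1,X_2\cup Y_2)=\mathrm{ch}(X_1,X_2)\cup\mathrm{ch}(Y_1,Y_2)$, and likewise for the other pair.
- (Tr): a feature $(a,p)\in Z\subseteq X$ of block $b$ becomes $(a,p+v_b)$ in both $W$ and $Y$.
- (Gen): restrict $Y$ to the attributes of $X'$, and restrict $Z$ and $W$ to the blocks touched by $X'$.
- (Sol): here $f=(a,p)$ and $f'=(a',p')$ lie in one block, with $p=p'$ if it is a mapping block. For $h=(a,q)$, take $h'=(a',p'+q-p)$.
- (Spec): choose a translation that maps $X$ to $Y$ and fixes the blocks not touched by $X$, and apply it to $X'$. This is the only use of (R3).

*From postulates to decompositions.* Take the decomposition given by Theorem 1. We first show the following claim.

> (∗) Let $f=(a,p)$ and $f'=(a',p')$ be distinct features of one block, with $p=p'$ if it is a mapping block. If $\{f,f'\}\in\mathcal C$ and $g=(a,q)\neq f$, then $\{g,f'\}\notin\mathcal C$.

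Otherwise $\{f,f'\}\rhd\{g,f'\}::f'\rhd g'$ holds for $g'=(a',p'+q-p)$. Then (Tr) gives $g'\in\{g,f'\}$, which is impossible because $a\neq a'$ and $p\neq q$.

For (R1), suppose that $\{(a,p),(a',q)\}$ is a consistent subset of a mapping block, with $p\neq q$. Apply (Spec) to this set and the pair $(a,p)\approx(a,q)$. Only the first feature can undergo the required change, so $\{(a,q),(a',q)\}$ is consistent. This contradicts (∗).

For (R3), let $(a,p)\in X\in\mathcal C$ lie in block $b$, and let $q\neq p$. By (Spec) there is $Y\in\mathcal C$ with $\mathrm{ch}(X,Y)=\{(b,q-p)\}$. Some feature of $X$ in $b$ undergoes this change, so by (∗) all of them do. Repeating this for the finitely many blocks touched by $X$ produces every translate of $X$.

For (R2), let $\mathrm{at}(X)=\mathrm{at}(Y)$. By (R3) we may translate $X$ so that it shares a feature with $Y$ in each block that it touches. Then (∗) forces $X=Y$. ∎

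### Proof of Corollary 1

In part 1, all $Y_i$ touch the same blocks. In each of these blocks,
$$v_b(Y_3,Y_4)=v_b(Y_1,Y_2)=v_b(X_1,X_2)=v_b(X_3,X_4),$$
where the middle equality uses $Y_1\subseteq X_1$ and $Y_2\subseteq X_2$. Hence $Y_3\subseteq X_3$ implies $Y_4\subseteq X_4$.

In part 2, (4) gives $v(X,Z)=v(Z,W)+v(Y,Z)=v(Y,W)$. ∎

### Proof of Corollary 2

In a domain constrained interpretation, the bijections identify each class of equivalent domains with a mapping block. Condition 5 gives (R1), which implies (R2) for mapping blocks. The domains that must be moved to turn $X$ into $Y$ are exactly those recorded in $\mathrm{ch}(X,Y)$. The relation of the interpretation is therefore the induced relation, and the first half of the proof of Theorem 2 applies.

Mapping blocks satisfy (NoProg), since $q-p=q'-q$ forces $p=q$ for basis elements. An offset block violates it at the positions $0,u,2u$, for any $u\ne0$.

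So a relation satisfying all eleven postulates has a regular decomposition into mapping blocks. Its domains, with the bijections $(a,p)\mapsto(a,q)$ and $\Delta^{\mathcal I}=\mathcal C$, form a domain constrained interpretation. The original definition asks that $\mathcal F$ itself be inconsistent. If necessary, we add a separate domain with one feature that no individual has. ∎

### Proof of Theorem 3

Let $S$ consist of $\top$, $\bot$ and the subconcepts of the input. The letter $r$ ranges over intra-domain roles. Two feature sets are *aligned* if they touch the same proper blocks, and the same domain within each proper mapping block.

An *assignment* consists of a family of blocks, a set $S^+\subseteq S$, and a finite feature set $F_C$ for each $C\in S^+$. We put $F_C=\bot$ for $C\notin S^+$. The set $S^+$ must contain $\top$, omit $\bot$, and contain $C$ whenever it contains some $\exists s.C$. Each $F_C$ has at most one feature per attribute and meets at most one domain per mapping block. We further require:

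- **(K1)** The restrictions of $F_C$ and $F_D$ to their common attributes are translates of each other.
- **(K2)** If $\exists r.C,D\in S^+$, $\exists r.D\in S$ and $\tau F_D\subseteq F_C$ for a translation $\tau$, then $\exists r.D\in S^+$ and $\tau F_{\exists r.D}\subseteq F_{\exists r.C}$.
- **(K3)** If $\exists r.C\in S^+$, then $F_C$ and $F_{\exists r.C}$ are aligned. Moreover, for each $r$ and each attribute $a$ of a proper block, there are an attribute $a'$ of that block and a shift $u$ (zero in a mapping block) such that $(a,p)\in F_C$ and $\exists r.C\in S^+$ imply $(a',p+u)\in F_{\exists r.C}$.

The *consistent sets* of an assignment are the subsets of translates of the sets $F_C$, for $C\in S^+$. We discard unused attributes. By (K1), the result is a regular decomposition.

**Lemma 3.** *In an analogical interpretation, the sets $F_C=\varphi(C)$ form an assignment. Conversely, every assignment has maps $\kappa_r$ that satisfy Conditions 2 and 3 of Definition 3, such that $\kappa_r(F_C)=F_{\exists r.C}$ for all $\exists r.C\in S$, with undefined values read as $\bot$.*

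*Proof.* In an interpretation, (K1) follows from (R2). Suppose that $\kappa_r(X)$ is defined. Move $X$, or $\kappa_r(X)$, within a single proper block and apply Condition 3. This shows that the two sets are aligned, and hence that $\kappa_r(\tau X)=\tau\kappa_r(X)$. Together with monotonicity, we obtain (K2).

For (K3), if $\kappa_r(\{(a,p)\})$ is defined, choose a feature $(a',p+u)$ in it from the same block. By commutation with translations, this choice works for all $p$, and monotonicity gives the claim. If the value is undefined, the requirement on $a$ is vacuous.

Conversely, let $\rho_r(a,p)=(a',p+u)$ be given by (K3). Define $\kappa_r(X)$ exactly when $X$ is contained in a translate of some $F_C$ with $\exists r.C\in S^+$, and put
$$\kappa_r(X)=\{\rho_r(f)\mid f\in X\text{ in a proper block}\}\ \cup\ \bigcup\{\tau F_{\exists r.D}\mid\exists r.D\in S^+,\ \tau F_D\subseteq X\}.$$
This map is monotone and commutes with translations. By (K2) and (K3), it has the required value at each $F_C$. It follows that all its values are consistent. By (K3), $\kappa_r(X)$ is aligned with $X$, which gives Condition 3. ∎

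We next deal with the non-natural part of the TBox. Call a concept *closed* if it is $\top$, a natural name, an in-between concept, or of the form $\exists r.D$. Suppose that a set $t_C\subseteq S^+$ is given for each $C\in S^+$, intended as the set of its subsumers. A set $t\subseteq S$ is *saturated* if:

- it contains $\top$ and is closed under the inclusions of the TBox;
- it contains $C\sqcap D\in S$ iff it contains $C$ and $D$;
- for ordinary $s$, if $\exists s.C\in t$, $C\in S^+$, $D\in t_C$ and $\exists s.D\in S$, then $\exists s.D\in t$.

Saturated sets are closed under intersection. Let $\mathrm{sat}(R)$ be the least one that contains $R$. A *sketch* is an assignment with sets $t_C$ such that:

- **(K4)** $F_{N\bowtie N'}=F_N\cap F_{N'}$ for $N\bowtie N'\in S$.
- **(K5)** Each $t_C$ is saturated and contains $C$. If $D\in t_C$, then $F_D\subseteq F_C$. The converse holds for closed $D\in S^+$.
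- **(K6)** If $R\subseteq S^+$ consists of closed concepts and $F_R=\bigcup_{C\in R}F_C$ is consistent, then every $D\in\mathrm{sat}(R)$ lies in $S^+$ and has $F_D\subseteq F_R$.
- **(K7)** The analogy assertions of the TBox hold for the sets $F_C$, and the query fails. For a query $C\sqsubseteq D$, failure means that $C\in S^+$ and $D\notin t_C$.

**Lemma 4.** *The query is not entailed iff a sketch exists.*

*Proof.* In a countermodel, take $F_C=\varphi(C)$ and $t_C=\{D\in S\mid C^{\mathcal I}\subseteq D^{\mathcal I}\}$. For (K6), choose an individual with feature set $F_R$. The concepts of $S$ that it satisfies form a saturated superset of $R$, which gives the claim. The other conditions are immediate from Lemma 3 and the semantics.

Conversely, take a sketch and the maps of Lemma 3. The individuals are the pairs $(X,t)$ such that $X$ is consistent, $t\subseteq S^+$ is saturated, and $C\in t$ implies $F_C\subseteq X$, with the converse for closed $C\in S^+$. These pairs are closed under componentwise intersection, and by (K5) they include each $(F_C,t_C)$.

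Put $\pi(X,t)=X$. This map is onto: apply (K6) to the set of closed $C\in S^+$ with $F_C\subseteq X$. We interpret the symbols as follows.

- A name $A$ holds at $(X,t)$ iff $A\in t$.
- An ordinary role $s$ links $(X,t)$ to $(X',t')$ iff $t$ contains every $\exists s.D\in S$ with $D\in t'$.
- An intra-domain role $r$ links them iff $\kappa_r(X')$ is defined and contained in $X$.

By induction, the extension of every concept is closed under intersection. This is clear for names, conjunctions and sets of the form $[X]$. For ordinary $s$, the intersection of two $s$-edges is again an $s$-edge. For $\exists r.C$ with $C$ non-empty, the induction hypothesis gives a least element of $C^{\mathcal I}$, whose feature set is $\varphi(C)$. Monotonicity then yields $(\exists r.C)^{\mathcal I}=[\kappa_r(\varphi(C))]$. This also establishes Condition 1 of Definition 3.

A second induction shows that each $C\in S$ holds at $(X,t)$ iff $C\in t$, and hence that $\varphi(C)=F_C$. For $\bowtie$ and $\exists r$, use closedness together with (K4) and Lemma 3. For ordinary $s$, one direction is the definition of the role. In the other direction, $\exists s.D\in t$ is witnessed by $(F_D,t_D)$, by saturation. The remaining cases are immediate. Saturation and (K7) now show that we have a countermodel. ∎

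**Lemma 5.** *The existence of a sketch is decidable in exponential time. If a sketch exists, then a finite one exists.*

*Proof.* We first separate the blocks. The following statements, for $C,D,K\in S^+$, are called *facts*:

- $C\preceq D$, meaning $\mathrm{at}(F_D)\subseteq\mathrm{at}(F_C)$;
- $F_D\subseteq F_C$;
- $J(C,D,K)$, meaning that some translate of $F_K$ contains $F_C\cup F_D$;
- the analogy assertions of the input, except those that are false because they pair an empty concept with a non-empty one.

A fact holds iff it holds within each block. An *outline* consists of $S^+$, the sets $t_C$ and the set $\Sigma$ of true facts. Outlines have polynomial size, so we can enumerate them.

The outline determines whether $F_R$ is consistent. Indeed, this is the case iff there is a $K$ with $J(C,D,K)$ for all $C,D\in R$, because within a block a single feature determines the translate of $F_K$.

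For a fixed outline, (K1)–(K7) therefore split into conditions on the outline alone and conditions on each block separately. Call a block, with its parts of the sets $F_C$, *admissible* if it satisfies the latter conditions and all facts in $\Sigma$. A sketch with the given outline exists iff the outline conditions hold and each fact outside $\Sigma$ fails in some admissible block. For the "if" direction, take the disjoint union of one such block per fact.

We now search for such a block. We describe it by the following data:

- its kind: non-proper, proper mapping, or offset;
- the set $H\subseteq S^+$ of concepts that touch it;
- displacements $d(C,D)$ for $C,D\in H$, with $d(C,D)=q-p$ whenever $(a,p)\in F_C$ and $(a,q)\in F_D$;
- the family $\mathcal A$ of *profiles* $\{C\mid a\in\mathrm{at}(F_C)\}$ of its attributes.

The displacements exist by (K1). In a mapping block, we always take $d(C,D)$ to be the difference between the two domains. Outside $H\times H$ we set $d=0$.

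Conversely, such data describe a block satisfying (K1) whenever $\bigcup\mathcal A=H$ and $d(C,D)+d(D,E)=d(C,E)$ holds within each profile. To see this, use one attribute per profile $\alpha$. In an offset block, give $C$ the position $d(C_\alpha,C)$ at this attribute, for a fixed $C_\alpha\in\alpha$. In a mapping block, use the domain of $C$.

The facts and the remaining conditions translate as follows.

| Statement | Meaning within the block |
|---|---|
| $C\preceq D$ | Each profile containing $D$ contains $C$. |
| $F_D\subseteq F_C$ | $C\preceq D$ and $d(C,D)=0$. |
| $J(C,D,K)$ | $K\preceq C$, $K\preceq D$, and $d(K,C)=d(K,D)$ if $C,D\in H$. |
| An analogy | $\preceq$ holds both ways in each non-empty pair, and the two displacements agree. |
| (K2) | For $C\preceq D$ in $\Sigma$: $\exists r.C\preceq\exists r.D$ and $d(\exists r.C,\exists r.D)=d(C,D)$. |
| (K3), alignment | In a proper block, $C\in H$ iff $\exists r.C\in H$. In a mapping block, $d(C,\exists r.C)=0$. |
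| (K3), shifts | In a proper block, for each profile $\alpha$, some profile contains $\{\exists r.C\in S^+ : C\in\alpha\}$, and $d(\exists r.C,\exists r.D)=d(C,D)$ on this set. |
| (K4) | A profile contains $N\bowtie N'$ iff it contains $N,N'$ and $d(N,N')=0$. In that case $d(N,N\bowtie N')=0$. If just one argument lies in $S^+$, use it for both. |
| (K6) | Each profile containing $D$ contains some $C\in R$ with $d(C,D)=0$. |

Fix the kind, $H$ and $d$. All requirements are then tests on these data or on individual profiles, with three exceptions: the profiles demanded by (K3) must exist, $\mathcal A$ must cover $H$, and the chosen fact must fail. The last two are preserved when $\mathcal A$ grows.

So we start with all non-empty subsets of $H$ that pass the individual tests. As in type elimination [Pratt, 1979], we repeatedly delete those that lack a profile demanded by (K3). This leaves the largest possible $\mathcal A$, on which we test the last two requirements.

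It remains to enumerate $d$. Only the truth values of the polynomially many equations
$$d(C,D)=0,\qquad d(C,D)=d(C',D'),\qquad d(C,D)+d(D,E)=d(C,E)$$
matter. In a non-proper block, they are all true. In a proper mapping block, they are determined by a partition of $H$ into domains, to which we may add a spare domain.

In an offset block, a choice of truth values is realisable iff no false equation is an integer combination of true ones. This is decidable in polynomial time [Kannan and Bachem, 1979]. The choice is then realised in the abelian group presented by the true equations. Since finitely generated abelian groups are residually finite, it is also realised in a finite abelian group, which we may enlarge to be non-trivial.

Every enumeration and test takes time $2^{\mathrm{poly}}$, and the resulting sketch is finite. ∎

Lemmas 4 and 5 give the upper bound and the finite countermodels. They preserve the kinds of blocks, so they also apply when offset blocks are excluded.

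**Lemma 6.** *Entailment is ExpTime-hard, with or without offset blocks.*

*Proof.* Let $\psi(\bar x,\bar y^1,\bar y^2)$ be a propositional formula in negation normal form, over three tuples of equal length. Let $\iota$ be a conjunction of literals that fixes $\bar x$. We ask whether there is a set $V$ of models of $\psi$ such that:

- some member of $V$ satisfies $\iota$;
- for each $w\in V$ and $i\in\{1,2\}$, some $w_i\in V$ has $w_i(\bar x)=w(\bar y^i)$.

This problem is ExpTime-hard, because alternating polynomial space equals ExpTime [Chandra et al., 1981]. Indeed, let the tuples encode configurations of a binary-branching machine that always halts. Let $\psi$ say that $\bar x$ is not rejecting and that $\bar y^1,\bar y^2$ are its two successors if it is universal, copies of one successor if it is existential, and copies of $\bar x$ if it is accepting.

Take natural names $Z$, $B$, and $Z_\ell$ for each literal $\ell$. For a formula $\chi$, obtain $\hat\chi$ by replacing $\ell$ with $Z_\ell$, $\wedge$ with $\bowtie$, and $\vee$ with $\sqcap$. With $s$ ordinary, the TBox contains the following, for all variables $u$ and all $i,j$:
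$$\top\sqsubseteq\exists s.Z,\qquad Z_u\sqcap Z_{\neg u}\equiv Z,\qquad\top\sqsubseteq Z_u\bowtie Z_{\neg u},\qquad\hat\psi\equiv Z,$$
$$Z_{x_j}\sqsubseteq\exists r_i.Z_{y^i_j},\qquad Z_{\neg x_j}\sqsubseteq\exists r_i.Z_{\neg y^i_j},\qquad\hat\iota\rhd B::\hat\iota\rhd B.$$
The query is $\hat\iota\sqsubseteq B$.

In a countermodel, $\varphi(Z)$ is the disjoint union of $\varphi(Z_u)$ and $\varphi(Z_{\neg u})$. So each $f\in\varphi(Z)$ defines a valuation $w_f$, and $\varphi(\hat\chi)=\{f\in\varphi(Z)\mid w_f\models\chi\}$. Let $V$ consist of the $w_f$ with $f$ in a proper block. These valuations satisfy $\psi$. One of them satisfies $\iota$, because $\varphi(\hat\iota)$ is analogous to a different set.

For $f\in\varphi(Z)$ in a proper block, $\kappa_{r_i}(\{f\})$ is defined and contains a feature $f'$ of the same block. Monotonicity and the role inclusions give $f'\in\varphi(Z)$ and $w_{f'}(\bar x)=w_f(\bar y^i)$. Thus $V$ is as required.

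Conversely, given $V$, use one mapping block $V\times\{0,1\}$, whose consistent sets are the subsets of its domains. Put $\Delta^{\mathcal I}=\mathcal C$, $\varphi(Z)=V\times\{0\}$ and $\varphi(Z_\ell)=\{(w,0)\mid w\models\ell\}$. Let $\varphi(B)$ be the copy of $\varphi(\hat\iota)$ in domain $1$. Let $\kappa_{r_i}$ replace each $(w,p)$ by $(w_i,p)$, and let $r_i$ link $X$ to $Y$ iff $\kappa_{r_i}(Y)\subseteq X$. Interpret $s$ as the universal relation and all other symbols as empty. This is a countermodel. ∎

### Proof of Theorem 4

*The algorithm.* We combine completion in the style of Baader et al. [2005] with linear equations. Let $S$ be as before. Let $\mathrm{asp}(C)$ be the union of the aspects of the names in $C$.

We derive statements $C\preceq D$, which now mean that both concepts are non-empty and that $C$ has all the attributes of $D$. For each aspect $\beta$ we maintain a homogeneous linear system $L_\beta$ in unknowns $x_C$, for $C\in S$. Initially it contains $x_C=0$ whenever $\beta\notin\mathrm{asp}(C)$. We write $C=_\beta D$ if $L_\beta$ implies $x_C=x_D$. The following rules are applied exhaustively.

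1. Derive $C\preceq C$ for $\top$, for $C_0$, and for each concept assumed to be non-empty.
2. Close $\preceq$ under transitivity. From $C\preceq D$, derive $C\preceq C$, $D\preceq D$ and $C\preceq\top$.
3. Suppose that $C\preceq C$, and that $D$ is a conjunct of $C$ or $C\sqsubseteq D$ is in the TBox. Derive $C\preceq D$, and add $x_C=x_D$ to $L_\beta$ for each $\beta\in\mathrm{asp}(D)$.
4. If $K\preceq C$, $K\preceq D$, $C\sqcap D\in S$, and $C=_\beta D$ for all $\beta\in\mathrm{asp}(C)\cap\mathrm{asp}(D)$, derive $K\preceq C\sqcap D$.
5. If $\exists r.C\preceq\exists r.C$, derive $C\preceq C$ and add $x_{\exists r.C}=x_C$ to every system. If also $C\preceq D$ and $\exists r.D\in S$, derive $\exists r.C\preceq\exists r.D$.
6. For each assertion $C_1\rhd C_2::C_3\rhd C_4$, derive $C_1\preceq C_2\preceq C_1$ and $C_3\preceq C_4\preceq C_3$. Add $x_{C_2}-x_{C_1}=x_{C_4}-x_{C_3}$ to every system.
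7. If $C\preceq D$ and $\beta\in\mathrm{asp}(D)\setminus\mathrm{asp}(C)$, add $x_K=0$ to $L_\beta$ for all $K$.

We answer "entailed" iff either $\bot\preceq\bot$, or $C_0\preceq D_0$ and $C_0=_\beta D_0$ for all $\beta\in\mathrm{asp}(D_0)$. Only polynomially many statements and equations can arise, and $=_\beta$ is decided by Gaussian elimination.

*Soundness.* Consider a model in which $C_0$ is non-empty. By induction, a non-empty $C\in S$ touches a block labelled $\beta$ iff $\beta\in\mathrm{asp}(C)$. For such a block, let $x_C$ be the position of $C$, or $0$ if it has none. The positions of a mapping block are read as linearly independent real vectors.

The rules preserve the truth of the derived statements, and of $L_\beta$ in every block labelled $\beta$. Three cases need comment. In rule 4, the positions of $C$ and $D$ agree in all shared blocks. Hence some translate of $\varphi(K)$ contains $\varphi(C)\cup\varphi(D)$, and this union is consistent. Rule 5 follows from (K2) and Definition 4. In rule 7, no block can have the label $\beta$. A positive answer is therefore correct.

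*Completeness.* Suppose that the answer is negative, and let $S^+=\{C\mid C\preceq C\}$. We use the following blocks.

- A non-proper block has one feature $f_K$ for each $K\in S^+$. We put $f_K$ in $F_C$ iff $K\not\preceq C$.
- Each aspect $\beta$ with $V_\beta=\mathbb R^S/\mathrm{span}(L_\beta)\ne0$ has an offset block with one attribute and group $V_\beta$. The set $F_C$ touches it iff $\beta\in\mathrm{asp}(C)$, at the position given by the class of $x_C$.

For $C,D\in S^+$, we have $\mathrm{at}(F_D)\subseteq\mathrm{at}(F_C)$ iff $C\preceq D$. The "if" direction follows from rules 2 and 7, and the converse follows from $f_C\notin F_C$. Hence $F_D\subseteq F_C$ iff $C\preceq D$ and $C=_\beta D$ for all $\beta\in\mathrm{asp}(D)$.

These sets form an assignment. Condition (K1) holds because each offset block has one attribute. Rule 5 gives (K2), and it gives (K3) with $a'=a$ and $u=0$.

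By rule 2, $F_\top=\emptyset$. If $C\sqcap D\in S^+$, then rules 2–4 give $F_{C\sqcap D}=F_C\cup F_D$. Conversely, if $C\sqcap D\in S$ and $F_C\cup F_D$ lies in a translate of some $F_K$, then rule 4 applies and puts $C\sqcap D$ in $S^+$.

Now take the maps of Lemma 3. Put $\Delta^{\mathcal I}=\mathcal C$ and $A^{\mathcal I}=[F_A]$, let $r$ link $X$ to $Y$ iff $\kappa_r(Y)\subseteq X$, and interpret unused symbols as empty. This is a vector interpretation, and by induction $\varphi(C)=F_C$ for all $C\in S$. It satisfies the non-emptiness assumptions and the TBox by rules 1, 3 and 6. It refutes the query because the answer was negative.

*Hardness with mapping blocks.* Positive 1-in-3 satisfiability is NP-complete [Schaefer, 1978]. Given an instance, take names $O$, $I$, and $X_i,\bar X_i$ for each variable, all with the same single aspect. The TBox contains:

- $O\rhd I::O\rhd I$;
- $O\rhd X_i::\bar X_i\rhd I$ for each variable $i$;
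- $O\rhd X_i::X_j\rhd\bar X_k$ for each clause $\{i,j,k\}$.

The query is $O\sqsubseteq I$.

In a countermodel all these names are analogous, and $O$ and $I$ have different positions in some block. Call these positions $0$ and $1$. As the block is a mapping block, the second assertion places $X_i$ at some $z_i\in\{0,1\}$ and $\bar X_i$ at $1-z_i$. The third then says that $z_i=(1-z_k)-z_j$, so exactly one variable of the clause is true.

Conversely, a solution gives a countermodel with one attribute and two positions. The same argument applies to domain constrained interpretations. ∎

## B Counterexamples

### Proof of Proposition 1

We follow the method of Scott and Suppes [1958], constructing a non-representable relation whose small parts are representable. Take an even $n\geq4$ with $2n+2>k$, and let $\lambda$ be the permutation with values $2,4,\dots,n,1,3,\dots,n-1$.

This permutation maps no interval of length between $2$ and $n-1$ onto an interval. Indeed, the image of an interval within one half has a single parity, and the image of an interval meeting both halves contains $1$ and $n$.

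The features are $x_0,\dots,x_n,y_0,\dots,y_n$, and the consistent sets have at most one element. The classes of $\approx$ are the $x_i$, the $y_i$, and $\{\emptyset\}$. All pairs $(X,X)$ are equivalent. The only other equivalences between distinct pairs are
$$y_{i-1}\rhd y_i::x_{\lambda(i)-1}\rhd x_{\lambda(i)}\qquad(1\le i\le n)\tag{5}$$
and their variants under (Sym). Both (Gen) and (Spec) are immediate.

Whenever (R1) and (R2) hold, (4) shows that the analogies (5) between non-empty concepts imply $y_0\rhd y_n::x_0\rhd x_n$. This pattern fails here, which proves part 2.

For part 1, any valuation of $k$ variables omits some feature. Say that it omits $y_j$; the case of $x_j$ is symmetric. Take $n+1$ mapping blocks with positions $\{0,1\}$, each with one attribute for the $x$'s and one for the $y$'s. A set is consistent if it has at most one feature per attribute and does not mix the two sorts. This decomposition is regular.

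Represent $x_i$ by the position vector $e_1+\dots+e_i$. Represent $y_i$ by $e_{\lambda(1)}+\dots+e_{\lambda(i)}$, adding $e_{n+1}$ if $i>j$. Distinct features are then represented by disjoint concepts, and the non-zero differences within one sort are pairwise distinct.

By the choice of $\lambda$, differences of the two sorts can agree only for single steps or for the whole paths. Single steps between remaining features agree exactly as in (5). For the whole paths, either an endpoint has been omitted or the differences disagree in $e_{n+1}$.

The representation, extended to $\emptyset$ and $\bot$, therefore preserves conjunctions, and preserves inclusions and analogies in both directions. Every pattern that holds for this decomposition is thus true under the given valuation. ∎

### C-Transitivity Is Needed

Let the features be the elements of a non-abelian group, and let the consistent sets have at most one element. Put $f\rhd g::f'\rhd g'$ iff $f^{-1}g=f'^{-1}g'$, and make $(\emptyset,\emptyset)$ equivalent to the pairs $(f,f)$.

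All postulates other than (CT) follow directly from the group laws and the absence of consistent two-element sets. The transports are the left multiplications, which do not commute. By the proof of Theorem 1, (CT) fails, so the relation is not induced by a regular decomposition.
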